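\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OhT}{\widetilde{O}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\lld}{\log\log|\Sigma|}

\title{Testing Identity of Joint Distributions Sampled in Different Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain-rule testers for identity between two unknown distributions over $\Sigma^n$ fix a prefix of the coordinates and condition on the next one. They need both distributions to be available in the same coordinate order. We ask what the problem costs when each distribution can be conditioned only along its own order.

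We answer this for every pair of orders, over large alphabets. Cut the two orders wherever they have listed the same set of coordinates, and let $W$ be the sum of the squared lengths of the pieces. Then $\widetilde\Theta(W/\epsilon^2)$ conditional samples are necessary and sufficient. In particular, moving each coordinate by at most two places can raise the cost from linear to quadratic in $n$. Over $\bool^n$ the complexity is $\widetilde\Theta(n^2/\epsilon^2)$ for opposite orders, for almost all pairs of orders, and for a pair in which no bit moves more than $O(\log(n/\epsilon))$ places.

The lower bound uses a flow on the inversion graph of the two orders to spread a discrepancy of $\epsilon$ evenly over a whole piece.
\end{abstract}

\section{Introduction}

\textsc{Property Testing of Distributions.} An identity tester receives two unknown distributions and has to decide whether they are equal or $\epsilon$-far apart. With independent samples the cost is at least the square root of the domain size \cite{Pan08}. For joint distributions over $\Sigma^n$ this is exponential in the dimension.

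\subsection*{Conditional Sampling}

Chakraborty, Fischer, Goldhirsh and Matsliah \cite{CFGM} and Canonne, Ron and Servedio \cite{CRS} allowed the tester to condition on subsets of the domain. Bhattacharyya and Chakraborty \cite{BC} restricted the conditions to subcubes $A_1\times\dots\times A_n$, and tested identity between unknown distributions with $\OhT(n^5\lld/\epsilon^5)$ samples. Adar, Fischer and Levi \cite{AFL24} obtained $\OhT(n\log|\Sigma|/\epsilon^2)$.

\subsubsection*{Testing Joint Distributions: The Order of the Coordinates}

Both testers use very special subcubes. They fix the first $i-1$ coordinates, restrict the $i$th, and leave the rest free. Such conditions suit any sampler that produces its output one coordinate at a time. But the chain rule behind the testers passes through the two distributions \emph{in the same order}, and two samplers need not share an order. What does it cost to compare them if they do not?

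\subsection{Our Results}

Let $\mu$ come with an order $\pi$ of the coordinates and $\mu'$ with an order $\sigma$. Both orders are known. A query to a distribution fixes a prefix of its order and restricts the next coordinate to an arbitrary subset of $\Sigma$.

Cut the orders at every $t$ for which their first $t$ coordinates form the same set. This divides $[n]$ into \emph{blocks} $B_1,\dots,B_r$. Put
\[ W(\pi,\sigma)=|B_1|^2+\dots+|B_r|^2 . \]
Equal orders have $W=n$, and opposite orders have $W=n^2$.

\subsubsection*{Motivation}

\textbf{Database indices.} An index on a composite key supports conditions on a prefix of that key. Two copies of a table may be indexed differently.

\textbf{Samplers for SAT solutions.} A sampler built on an ordered decision diagram follows the variable order of its diagram. Two compilations of one formula usually choose different orders.

\textbf{Sequence models.} A left-to-right and a right-to-left model may be meant to describe the same distribution. Even a single order-agnostic model can give different probabilities under different orders \cite{Yao}.

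\subsubsection*{Our Results}

\begin{theorem}[Informal]\label{thm:i-ub}
For all $\pi$, $\sigma$ and $\Sigma$, identity can be tested with $\OhT\big(W/\epsilon^2+n\lld/\epsilon\big)$ samples.\footnote{$\OhT$ hides a polynomial in $\log(n/\epsilon)$ and $\log\log\log|\Sigma|$.}
\end{theorem}

\begin{theorem}[Informal]\label{thm:i-lb}
There is a constant $c_0$ such that, for all $\pi$ and $\sigma$, testing identity takes $\Omega(W/\epsilon^2)$ samples once $|\Sigma|\ge(n/\epsilon)^{c_0n}$.
\end{theorem}

Thus for $(n/\epsilon)^{c_0n}\le|\Sigma|\le 2^{\mathrm{poly}(n/\epsilon)}$ the complexity is $\widetilde\Theta(W/\epsilon^2)$ for \emph{every} pair of orders. Only the common prefixes matter. For even $n$, the \emph{zigzag} pair
\[ \pi=(1,2,\dots,n),\qquad \sigma=(2,4,1,6,3,8,5,\dots,n,n-3,n-1) \]
moves no coordinate by more than two places, yet it is as hard as a full reversal. For these two examples an alphabet of size $\mathrm{poly}(n/\epsilon)$ is enough, and the effect survives on bits.

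\begin{theorem}[Informal]\label{thm:i-bool}
Over $\bool^n$, with $n\gg\log(1/\epsilon)$, the complexity is $\widetilde\Theta(n^2/\epsilon^2)$ for opposite orders, for all but an exponentially small fraction of pairs of orders, and for some pair in which every bit moves by $O(\log(n/\epsilon))$ places.
\end{theorem}

Theorem~\ref{thm:i-lb} does need some assumption on the alphabet. Note~\ref{note:shift} gives a pair with $W=n^2$ that is easy on bits.

\subsubsection*{Comparison to Previous Results}

We know of no earlier work on different orders. The best lower bound that carries over is $\Omega(n/\log n)$, from uniformity testing with interval conditions \cite{CRS}.

The closest result is due to Adar \cite{Adar}. He showed that $\Theta(n^2/\epsilon^2)$ prefix samples are needed to estimate the probability of one point of $\bool^n$ within a factor $1\pm\epsilon$. Estimating probabilities gives a tester for any two orders. His lower bound does not apply to testing, since with a common order the tester of \cite{AFL24} is nearly linear. Theorem~\ref{thm:i-lb} identifies exactly when the quadratic cost of estimation cannot be avoided. The different problem of estimating the distance between two autoregressive models is studied in \cite{PTXZ}.

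For $\pi=\sigma$, Theorem~\ref{thm:i-ub} is an ordinary subcube tester. It has the nearly linear dependence on $n$ of \cite{AFL24} together with the doubly logarithmic dependence on $|\Sigma|$ of \cite{BC}. The latter is unavoidable already for $n=1$ \cite{CCK}. Table~\ref{table} collects the bounds.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Earlier upper bound & Upper bound here & Lower bound here\\
\hline\hline
Common order & $\OhT(n^5\lld/\epsilon^5)$ \cite{BC} & $\OhT(n/\epsilon^2+n\lld/\epsilon)$ & $\Omega(n/\epsilon^2)$\\
 & $\OhT(n\log|\Sigma|/\epsilon^2)$ \cite{AFL24} & & (large $\Sigma$)\\
\hline
Any two orders & $\OhT(n^2\log^2|\Sigma|/\epsilon^4)$ via \cite{Adar} & $\OhT(W/\epsilon^2+n\lld/\epsilon)$ & $\Omega(W/\epsilon^2)$\\
 & & & (large $\Sigma$)\\
\hline
Opposite or random & $\OhT(n^2/\epsilon^4)$ via \cite{Adar} & $\OhT(n^2/\epsilon^2)$ & $\widetilde\Omega(n^2/\epsilon^2)$\\
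orders on $\bool^n$ & & & \\
\hline
\end{tabular}
\caption{Sample complexity of testing identity between two unknown joint distributions.}\label{table}
\end{table}

\subsubsection*{Overview of Our Technique}

Both oracles can condition on everything that precedes a block. So the tester applies a chain rule across blocks, and inside a block it estimates the two conditional probabilities separately. For a block $B$ and accuracy $\eta$ this costs about $|B|^2/\eta^2$.

For the lower bound, join two coordinates if the orders disagree on them. A block is a connected component of this graph, and we take a spanning tree of it. Every edge carries a random value, and a coordinate is a random encoding of the values on its edges. An oracle chooses the value of an edge at whichever endpoint it reaches first, so the two oracles choose it at \emph{opposite} ends. We change the ranges of these values slightly, in a way that depends on a hidden sign. A flow on the tree lets us make $\mu$ and $\mu'$ disagree by $\epsilon$ about the sign, while the number of choices that either oracle has at any step changes only by a factor $1\pm O(\epsilon/|B|)$. These numbers are essentially all the tester can measure, and a query measures one of them with constant noise.

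\subsection{Organization of the paper}

Section~\ref{sec:prel} defines the model and Section~\ref{sec:chain} proves the chain rule. The tester is in Section~\ref{sec:ub} and the lower bound in Section~\ref{sec:lb}. Section~\ref{sec:bool} treats the Boolean cube.

\section{Notations and Preliminaries}\label{sec:prel}

We write $d(\mu,\mu')=\frac12\sum_x|\mu(x)-\mu'(x)|$ and $\ell=\log\log(4|\Sigma|)$. Logarithms are binary unless written $\ln$. For Kullback--Leibler divergence we use the chain rule and Pinsker's inequality $2d^2\le\mathrm{KL}$.

\medskip
\textsc{Orders and Blocks.} For an order $\pi$ of $[n]$, let $\pi[t]$ be the set of its first $t$ elements. If $0=t_0<\dots<t_r=n$ are the values of $t$ with $\pi[t]=\sigma[t]$, the blocks are $B_j=\pi[t_j]\setminus\pi[t_{j-1}]$.

\medskip
\textsc{Inversion Graph.} The graph $I(\pi,\sigma)$ on $[n]$ joins $u$ and $v$ when $\pi$ and $\sigma$ list them in opposite orders. We recall a standard fact.

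\begin{lemma}\label{lem:comp}
The connected components of $I(\pi,\sigma)$ are the blocks.
\end{lemma}
\begin{proof}
No edge joins two blocks. Conversely, if $\{u,v\}$ is an edge, every coordinate between $u$ and $v$ in $\pi$ is adjacent to one of them. So each component is an interval of $\pi$. As there are no edges between components, $\sigma$ lists these intervals in the same succession, and every boundary between them is a cut.
\end{proof}

\subsubsection*{The Ordered Condition Model}

\begin{definition}
A \emph{$\pi$-ordered query} consists of a \emph{pivot} $v\in[n]$, symbols $w_u$ for all $u$ before $v$ in $\pi$, and a nonempty set $A\subseteq\Sigma$. The answer is a complete sample $x\in\Sigma^n$, conditioned on $x_v\in A$ and on $x_u=w_u$ for all those $u$.

A \emph{$(\pi,\sigma)$-tester} adaptively makes $\pi$-ordered queries to $\mu$ and $\sigma$-ordered queries to $\mu'$. With probability at least $2/3$ it accepts if $\mu=\mu'$ and rejects if $d(\mu,\mu')\ge\epsilon$.
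\end{definition}

If the queried subcube has probability zero, our tester allows the oracle to return any point of it. Our lower bounds hold even if the oracle announces that the probability is zero.

\section{Chain Rule over Blocks}\label{sec:chain}

Let $x^{[j]}$ be the restriction of $x$ to $B_1\cup\dots\cup B_j$, and write $\mu(x^{[j]})$ for its marginal probability. Let $x$ be drawn from $\bar\mu=(\mu+\mu')/2$. If $\mu(x^{[j-1]})$ and $\mu'(x^{[j-1]})$ are both positive, put
\[ a_j=\frac{\mu(x^{[j]})}{\mu(x^{[j-1]})},\qquad a'_j=\frac{\mu'(x^{[j]})}{\mu'(x^{[j-1]})},\qquad \rho_j=\frac{a_j-a'_j}{a_j+a'_j}. \]
Otherwise put $\rho_j=0$. Let $V(x)=(\sum_j\rho_j^2)^{1/2}$.

We use Davis's inequality \cite{Davis}: there is a constant $C_0$ such that every martingale with $Z_0=0$ satisfies $\Exp\max_j|Z_j|\le C_0\,\Exp\big(\sum_j(Z_j-Z_{j-1})^2\big)^{1/2}$.

\begin{lemma}[Chain Rule over Blocks]\label{lem:chain}
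With $C_1=2\sqrt2\,C_0+1$, we have $d(\mu,\mu')\le C_1\,\Exp_{x\sim\bar\mu}\min\{1,V(x)\}$.
\end{lemma}
\begin{proof}
Under $\bar\mu$, the sequence
\[ Z_j=\frac{\mu(x^{[j]})-\mu'(x^{[j]})}{\mu(x^{[j]})+\mu'(x^{[j]})} \]
is a martingale with $Z_0=0$, $|Z_j|\le1$ and $\Exp|Z_r|=d(\mu,\mu')$. If $|Z_{j-1}|=1$ then $Z_j=Z_{j-1}$. Otherwise $Z_j=(Z_{j-1}+\rho_j)/(1+Z_{j-1}\rho_j)$, so
\[ |Z_j-Z_{j-1}|=|\rho_j|\,\frac{1-Z_{j-1}^2}{1+Z_{j-1}\rho_j}\le2|\rho_j| . \]
Let $\nu$ be the first $j$ with $\sum_{i\le j}\rho_i^2>1$, or $r$ if there is none. Then $\sum_{i\le\nu}\rho_i^2\le\min\{2,V^2\}$. Davis's inequality for the stopped martingale gives $\Exp|Z_\nu|\le2\sqrt2\,C_0\,\Exp\min\{1,V\}$. Finally, $\Exp|Z_r|\le\Exp|Z_\nu|+\Pr[V>1]$.
\end{proof}

\section{Testing Identity under Two Orders}\label{sec:ub}

We first need an unbiased estimator in one coordinate. Comparing a symbol with a random set, whose density is found by binary search, follows \cite{FJOPS,AFL25}. We sample from that set without replacement, which removes the bias.

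For a distribution $p$ on $\Sigma$ and a symbol $a$ with $p(a)>0$, define
\[ R=\sum_{b\in\Sigma}\frac{p(b)}{p(a)+p(b)},\qquad s=p(a)R . \]

\begin{lemma}\label{lem:est}
Given $a$ and conditional samples from $p$, there is a calibration that uses $O(\ell\log(\ell/\delta))$ samples and succeeds with probability $1-\delta$. After a successful calibration one can generate independent copies of a variable $Y>0$ with
\[ \Exp Y=1/p(a),\qquad \Exp Y^2\le32/p(a)^2, \]
each at an expected cost of at most $4/s$ samples. If $p(a)=0$, the generation of $Y$ never ends. Moreover, $\Pr_{a\sim p}[s<y]\le2y$ for all $y>0$.
\end{lemma}
\begin{proof}
In a \emph{duel} we draw $b\sim p$. If $b=a$ we win by tossing a fair coin. Otherwise we sample from $\{a,b\}$ and win if the answer is $a$. A duel is won with probability $s$, and is never won if $p(a)=0$. The number $G$ of duels up to the first win has $\Exp G=1/s$ and $\Exp G^2\le2/s^2$.

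In a \emph{race} of density $\alpha$, the set $A$ contains $a$, and contains every other symbol independently with probability $\alpha$. We repeatedly sample from $A$ and delete the answer, until the answer is $a$. Let $N$ count the earlier answers. Equivalently, each $b\in A$ has an independent exponential clock of rate $p(b)$, and $N$ counts the clocks that ring before that of $a$. Put $\beta=p(b)/p(a)$ and $\beta'=p(b')/p(a)$. Then $b$ precedes $a$ with probability $\beta/(1+\beta)$, and two distinct symbols $b,b'$ both do so with probability
\[ 1-\frac1{1+\beta}-\frac1{1+\beta'}+\frac1{1+\beta+\beta'}=\frac{\beta\beta'(2+\beta+\beta')}{(1+\beta)(1+\beta')(1+\beta+\beta')}\le\frac{2\beta\beta'}{(1+\beta)(1+\beta')}. \]
Hence $\lambda:=\Exp N=\alpha(R-\frac12)$ and $\Exp N^2\le\lambda+2\lambda^2$. The first and second moment inequalities give
\begin{equation}\label{eq:race}
\lambda/(1+2\lambda)\le\Pr[N\ge1]\le\lambda .
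\end{equation}

The calibration is a binary search over $\alpha=2^{-j}$, for $0\le j\le J=\lceil\log|\Sigma|\rceil+1$. At a probed $j$ we estimate $\Pr[N\ge1]$ within $1/20$; each trial costs one sample. Call $j$ high if the estimate is at least $1/5$, and low otherwise. Declare $-1$ high and $J$ low. After $O(\ell)$ probes we have a low $j$ with $j-1$ high. If all estimates are accurate, \eqref{eq:race} shows that this $j$ has $\lambda\le1/2$ and $\alpha R\ge1/14$. For the boundary cases, $R\le|\Sigma|$ gives the first bound at $j=J$, and $R\ge1/2$ gives the second at $j=0$.

Now let $Y=G\,(\frac12+N/\alpha)$, with $G$ and $N$ independent. The second factor has mean $R$ and second moment at most $2R^2+R/\alpha\le16R^2$. This gives both moment bounds. The expected cost is at most $2/s+3/2\le4/s$.

Lastly, $s\ge\frac12\Pr_{b\sim p}[p(b)\le p(a)]$. For $a\sim p$, this last probability is below $2y$ with probability at most $2y$.
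\end{proof}

Fix $x\in\Sigma^n$ and $v\in[n]$. Ordered queries with pivot $v$ give conditional samples from the law of coordinate $v$ under $\mu$, given the values of $x$ that precede $v$ in $\pi$. We apply Lemma~\ref{lem:est} to this law with $a=x_v$, and likewise for $\mu'$ and $\sigma$.

The procedure $\mathsf{Compare}(x,B_j,\eta)$ works as follows. For each $v\in B_j$ it averages $h=\lceil4000|B_j|/\eta^2\rceil$ copies of $Y$ for $\mu$, and it multiplies these averages. It takes the median $U$ of $O(\log(1/\delta))$ such products. It computes $U'$ for $\mu'$ in the same way, and rejects if $|U-U'|>\frac\eta2(U+U')$.

Algorithm~\ref{alg} spreads its effort over scales by Levin's work investment strategy \cite{Gol}, as do \cite{BC,AFL24}. Its parameters are
\[ \epsilon'=\epsilon/C_1,\quad L=\lceil\log(16\sqrt n/\epsilon')\rceil+1,\quad \Lambda=\{1,\tfrac12,\dots,2^{1-L}\},\quad m_t=\lceil20Lt/\epsilon'\rceil . \]
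Let $n'=2n\sum_tm_t=O(nL/\epsilon)$, where the sum is over $t\in\Lambda$ with $t\ge\epsilon'/4$, and let $\delta=1/(100Ln')$.

\begin{algorithm}[h]
\caption{The Identity Tester for Two Orders}\label{alg}
\begin{algorithmic}[1]
\STATE Throughout, output REJECT as soon as the query budget $Q$ is exhausted.
\FORALL{$t\in\Lambda$ with $t\ge\epsilon'/4$}
\FOR{$m_t$ rounds}
\STATE Draw $x\sim\bar\mu$. Calibrate at every coordinate of $x$, for both distributions.
\FORALL{$\eta\in\Lambda$ and $j\in[r]$}
\STATE With probability $\min\{1,30L\eta^2/t^2\}$ run $\mathsf{Compare}(x,B_j,\eta)$. If it rejects, output REJECT.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Output ACCEPT.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
For $0<\epsilon\le1/2$, Algorithm~\ref{alg} is a $(\pi,\sigma)$-tester for a suitable budget $Q=\OhT(W/\epsilon^2+n\ell/\epsilon)$. Here $\OhT$ hides a polynomial in $\log(n\ell/\epsilon)$.
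\end{theorem}

\subsection{Proof of Theorem~\ref{thm:ub}}

Suppose that $a_j$ and $a'_j$ are defined and positive, and that the calibrations succeeded. The earlier blocks form a prefix of both orders. So each product computed for $\mu$ has mean $1/a_j$, and its relative variance is at most $(1+31/h)^{|B_j|}-1\le62|B_j|/h$. By Chebyshev's inequality and the median, $U=(1\pm\eta/4)/a_j$ with probability $1-\delta$. The same holds for $U'$ and $a'_j$. When both estimates are accurate, $\mathsf{Compare}$ accepts if $\rho_j=0$ and rejects if $|\rho_j|\ge\eta$.

There are $n'$ calibrations and at most $Ln'$ medians. So with probability at least $0.98$, none of those that concern positive probabilities fails.

\subsubsection{Sample Complexity of Algorithm~\ref{alg}}

Let $\mu=\mu'$, and consider a run without a budget. In either order, $x_v$ is distributed according to the law being estimated, given the earlier coordinates. Put $H=200n'$. By Lemma~\ref{lem:est}, all $n'$ values of $s$ are at least $1/H$ with probability $0.99$, and $\Exp\min\{1/s,H\}\le1+2\ln H$.

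Restrict to the event that these bounds on $s$ hold and the calibrations succeed. On this event, a call $\mathsf{Compare}(x,B_j,\eta)$ contributes $\OhT(|B_j|^2/\eta^2)$ to the expected cost. The expected total is at most
\[ \OhT(n'\ell)+\sum_{t\ge\epsilon'/4}m_t\sum_{\eta\in\Lambda}\frac{30L\eta^2}{t^2}\sum_j\OhT\Big(\frac{|B_j|^2}{\eta^2}\Big)=\OhT\Big(\frac{n\ell}\epsilon+\frac W{\epsilon^2}\Big). \]
We take $Q$ to be $100$ times this bound.

\subsubsection{Correctness of Algorithm~\ref{alg}}

\textsc{Completeness.} If $\mu=\mu'$, every $\rho_j$ is zero. A rejection needs a failed calibration or median, a value $s<1/H$, or a cost of more than $100$ times the bound above. Together these have probability at most $0.04$.

\textsc{Soundness.} Let $d(\mu,\mu')\ge\epsilon$. By Lemma~\ref{lem:chain}, $\Exp\min\{1,V\}\ge\epsilon'$. Also,
\[ \min\{1,V\}\le\epsilon'/2+\sum_{t\in\Lambda,\ t\ge\epsilon'/4}2t\cdot\mathbf 1[V\ge t]. \]
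So some such $t$ has $\Pr[V\ge t]\ge\epsilon'/(4Lt)$. Except with probability $e^{-5}$, one of its $m_t$ samples has $V(x)\ge t$.

Fix this $x$. The blocks with $|\rho_j|<t/(2\sqrt n)$ contribute less than $t^2/4$ to $V^2$. Every other block has an $\eta\in\Lambda$ with $\eta\le|\rho_j|<2\eta$. Hence, for some $\eta$, at least $t^2/(6L\eta^2)$ blocks have $|\rho_j|\ge\eta$. Except with probability $e^{-5}$, one of them is selected for $\mathsf{Compare}$ with this $\eta$.

If $a_j$ and $a'_j$ are positive, that call rejects. If one of them is zero, the first coordinate of $B_j$ with conditional probability zero makes the call exhaust the budget. So the algorithm accepts with probability at most $0.02+2e^{-5}<1/3$. \qed

\subsection{Two Consequences}

\begin{note}
With general subcube queries, independence of the marginals can be tested with $\OhT(n/\epsilon^2+n\ell/\epsilon)$ samples. As in \cite{BC}, let $\mu'$ be the product of the marginals of $\mu$, and take $\pi=\sigma$. Algorithm~\ref{alg} needs $\OhT(1/\epsilon)$ complete samples of $\mu'$, each costing $n$ samples of $\mu$. From every other answer it uses only the pivot, which is obtained by conditioning $\mu$ on that coordinate alone.
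\end{note}

\begin{note}\label{note:shift}
Let $\Sigma=\bool$, $\pi=(1,\dots,n)$ and $\sigma=(2,\dots,n,1)$. Then $W=n^2$, but $\OhT(n/\epsilon^2)$ samples suffice. Run Algorithm~\ref{alg} for the pair $(\pi,\pi)$. To sample coordinate $v\ge2$ of $\mu'$ given $x_1,\dots,x_{v-1}$, condition on $x_2,\dots,x_{v-1}$ and repeat until the first coordinate equals $x_1$. The mean overhead is $1/\mu'(x_1\mid x_2,\dots,x_{v-1})$. It depends only on the prefix, and its expectation is at most $2$ when $\mu=\mu'$. So the same proof works with the budget doubled.
\end{note}

\section{The Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
There is a constant $c_0$ with the following property. Let $0<\epsilon\le1/10$. Let $F$ be a forest on $[n]$ of maximum degree $\Delta$ whose edges belong to $I(\pi,\sigma)$. If $|\Sigma|\ge(n/\epsilon)^{c_0(\Delta+1)}$, then every $(\pi,\sigma)$-tester makes
\[ \Omega\Big(\sum_T|T|^2/\epsilon^2\Big) \]
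queries, where $T$ ranges over the trees of $F$, including isolated vertices.
\end{theorem}

Theorem~\ref{thm:i-lb} follows from Lemma~\ref{lem:comp} by taking a spanning tree of each block.

Fix a tester that makes at most $Q$ queries. We may assume $Q\le n^2/\epsilon^2$. For a sufficiently large constant $c_1$, put
\[ M=2\lceil(n/\epsilon)^{c_1}\rceil,\qquad \xi=M^{-1/2},\qquad K=(2M)^{\Delta+3}. \]
Since $n/\epsilon\ge10$, the choice of $c_1$ makes both $n^2Q/(M\xi)$ and $nQ\xi$ smaller than any given constant. We take $|\Sigma|=K^5$. Any further symbols can be left unused.

\subsection{Random Encodings}

As in lower bounds for generic groups \cite{Shoup}, we hide a structured object behind random names. For each $v$, let $D_v:\Sigma\to[K]$ be an independent uniformly random map with fibres of equal size. We call $D_v(a)$ the \emph{plaintext} of $a$. A distribution $P$ on $[K]^n$ is \emph{encoded} by drawing $z\sim P$ and then choosing each $x_v$ uniformly from $D_v^{-1}(z_v)$. Encoding two distributions with the same maps preserves their distance.

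We will implement the oracles with two operations. $\mathsf{Read}(v,a)$ returns $D_v(a)$, and $\mathsf{Pick}(v,z)$ returns a uniform element of $D_v^{-1}(z)$. Their \emph{ideal} versions keep, for each $v$, a record of symbols and plaintexts.
\begin{itemize}
\item $\mathsf{Read}$ returns the recorded plaintext of $a$. If there is none, it first records a uniform element of $[K]$.
\item $\mathsf{Pick}$ returns a uniform unrecorded symbol and records $z$ as its plaintext. If no symbol is left, the run aborts.
\end{itemize}

\begin{lemma}\label{lem:ideal}
Suppose a procedure records at most $\Gamma$ symbols in expectation when it uses the ideal operations. Then its outputs with the real and the ideal operations are within distance $1/100+(100\Gamma)^2K/|\Sigma|$.
\end{lemma}
\begin{proof}
Given the record, the real $D_v$ is uniform among the maps that extend it. Suppose $j$ symbols are recorded for $v$, of which $j_z$ have plaintext $z$. A real $\mathsf{Read}$ of a new symbol returns $z$ with probability at least $1/K-j_z/|\Sigma|$, so it is within $j/|\Sigma|$ of uniform. A real $\mathsf{Pick}$ returns a recorded symbol with probability at most $jK/|\Sigma|$, and otherwise a uniform unrecorded one. Couple the first $100\Gamma$ recording operations and apply Markov's inequality.
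\end{proof}

Below we always have $\Gamma\le Q(n+K)$, so this error is at most $1/50$. Each of our hard instances, called a \emph{world}, is a pair of plaintext distributions encoded with the same maps. The tester separates a world with $\mu=\mu'$ from a world with $d(\mu,\mu')\ge\epsilon$ with advantage $1/3$. With the ideal operations its advantage is therefore still more than $1/4$.

\subsection{The Linear Term}

\begin{lemma}\label{lem:linear}
$Q=\Omega(n/\epsilon^2)$.
\end{lemma}
\begin{proof}
We hide Paninski's perturbation \cite{Pan08} in one coordinate. Use two plaintexts $\pm1$ in place of $[K]$; Lemma~\ref{lem:ideal} applies with $2$ for $K$. In world $0$ both plaintext distributions are uniform. World $v$ differs only in that coordinate $v$ of $\mu$ has plaintext $z$ with probability $(1+2\epsilon z)/2$. There $d(\mu,\mu')=\epsilon$.

The coordinates are independent. To answer a query, draw a uniform symbol from $A$, read it, and accept it with the probability of its plaintext. Repeat until a symbol is accepted. For each later coordinate, draw a plaintext and call $\mathsf{Pick}$.

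Use the ideal operations, and show the tester all symbols and acceptance bits, but no plaintexts. Given this transcript, the next step has the same law in worlds $0$ and $v$, except for acceptance bits at pivot $v$. Such a bit has mean $1/2$ in world $0$ and mean $1/2\pm\epsilon$ in world $v$. In world $0$ a query uses two bits on average. So the divergence of world $0$ from world $v$ is $O(\epsilon^2q_v)$, where $q_v$ is the expected number of queries with pivot $v$ in world $0$. Pinsker's inequality gives $q_v=\Omega(1/\epsilon^2)$ for every $v$.
\end{proof}

Lemma~\ref{lem:linear} accounts for the isolated vertices. It remains to prove $Q=\Omega(\sum_{|T|\ge2}|T|^2/\epsilon^2)$.

\subsection{The Hard Distributions}

Add a loop at every vertex of $F$, and call edges and loops \emph{links}. For $\tau\in\{\pi,\sigma\}$, the \emph{$\tau$-owner} of a link is its endpoint that comes first in $\tau$. Every edge is an inversion, so its two owners are different.

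\begin{lemma}\label{lem:flow}
Let $T$ be a tree of $F$ with $|T|\ge2$, and let $f$ be its first vertex in $\pi$. Its links have weights $\theta_e\in[-1,1]$ such that, for every $v\in T$,
\[ \sum_{e\ \sigma\text{-owned by }v}\theta_e=0,\qquad \sum_{e\ \pi\text{-owned by }v}\theta_e=\begin{cases}1&v=f,\\-1/(|T|-1)&v\ne f.\end{cases} \]
\end{lemma}
\begin{proof}
Form a bipartite graph on $T\times\{\pi,\sigma\}$, in which a link with $\pi$-owner $u$ and $\sigma$-owner $v$ joins $(u,\pi)$ to $(v,\sigma)$. A loop joins the two copies of its vertex. An edge joins copies of its two \emph{different} endpoints. Hence this graph is connected.

For $v\ne f$, take a simple path from $(f,\pi)$ to $(v,\pi)$. It has even length. Weight its links $+1,-1,\dots,+1,-1$, and give all other links weight $0$. The weights sum to $1$ at $(f,\pi)$, to $-1$ at $(v,\pi)$, and to $0$ at every other vertex. Now average over $v\neq f$.
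\end{proof}

For an isolated vertex put $\theta_e=0$. Different trees will be independent, so we describe a single tree $T$. It has a parameter $\gamma_T\in\{0,3\epsilon\}$. A sample consists of a \emph{class} $c\in[M]$ and, for every link $e$, a value $y_e\in[M_e(c)]$, where
\[ M_e(c)=\big\lceil M\,(1+(-1)^c\gamma_T)^{\theta_e}\big\rceil\in[M/2,\,2M]. \]
The plaintext of $v$ consists of $c$ and the values $y_e$ of the links at $v$. We call these its \emph{fields}. The set $\mathcal Z_v$ of possible plaintexts has at most $K/M$ elements, and we identify it with a subset of $[K]$.

For $\tau\in\{\pi,\sigma\}$ define $P_\tau$ as follows. Choose $c$ with probability proportional to $\prod_eM_e(c)$, the product being over the links at the first vertex of $T$ in $\tau$. Then choose the $y_e$ independently and uniformly. Let $\mu$ encode $P_\pi$ and let $\mu'$ encode $P_\sigma$.

In \emph{world $0$} all parameters are zero, so $\mu=\mu'$. For a tree with $|T|\ge2$, \emph{world $T$} has $\gamma_T=3\epsilon$ and all other parameters zero. The first vertex of a tree owns all its links. So by Lemma~\ref{lem:flow}, the class of $T$ is even with probability $(1+3\epsilon)/2+O(n/M)$ under $P_\pi$, and with probability $1/2+O(n/M)$ under $P_\sigma$. Hence $d(\mu,\mu')\ge\epsilon$ in world $T$.

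Under $P_\tau$, given the plaintexts that precede $v$ in $\tau$, the plaintext of $v$ is uniform on a set that we call a \emph{slice}. If $v$ is the first vertex of its tree, the slice is $\mathcal Z_v$ and all fields are \emph{free}. Otherwise the links that $v$ owns are free, while the class and the other links are \emph{fixed} by the earlier plaintexts.

\begin{claim}\label{cl:size}
A slice with $k$ free fields at a vertex of $T$ has size $M^k\big(1+O(\gamma_T/|T|+n/M)\big)$.
\end{claim}
\begin{proof}
Rounding contributes a factor $1+O(n/M)$. Ignoring it, Lemma~\ref{lem:flow} gives size $M^k$ for every slice of $P_\sigma$. For $P_\pi$ the size is $M^k(1\pm\gamma_T)^{-1/(|T|-1)}$ at $v\ne f$. At $f$ it is $\sum_cM^{k-1}(1+(-1)^c\gamma_T)=M^k$, since $M$ is even.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

\textsc{Answering a Query.} A \emph{trial} of a symbol $a$ against a slice reads $a$, and succeeds if the plaintext lies in the slice. To answer a query we go through the coordinates in the oracle's order. At each coordinate, the plaintexts found so far determine the current slice.
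\begin{enumerate}
\item At a coordinate $u$ before the pivot, try $w_u$. If the trial fails, announce probability zero and stop.
\item At the pivot, try the symbols of $A$ in uniformly random order until one succeeds. If none does, announce probability zero and stop.
\item At a later coordinate, draw a uniform plaintext from the slice and call $\mathsf{Pick}$.
\end{enumerate}
With the real operations this is exactly the oracle, because plaintexts are uniform on slices and all fibres have the same size. With the ideal operations, a newly read symbol succeeds with probability at least $1/K$. So a query records at most $n+K$ symbols in expectation, and Lemma~\ref{lem:ideal} applies. From now on the operations are ideal.

\medskip
\textsc{The Transcript.} The \emph{token} in a class field is $c$, and the token in a link field is the pair $(c,y_e)$. In each field, tokens receive serial numbers in order of first appearance. A symbol is \emph{opened} when it passes a trial or is picked. The transcript contains the tester's coins, every symbol tried or picked, the outcomes of the trials, and the serial numbers of the tokens in each opened symbol. It determines the tester's view. It also determines the serial numbers of the fixed tokens of every slice used.

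Call an element of a slice \emph{fresh} if all its free fields hold tokens that have not appeared before. At most $nQ$ tokens ever appear in a field. In a uniform element of a slice, a free field holds a given token with probability $O(1/M)$. So all but an $O(n^2Q/M)\le\xi$ fraction of a slice is fresh.

The outcome of a trial of $a$ against $S$ is dictated by the transcript in two cases. If $a$ has been opened, we just compare serial numbers. If $a$ has already failed against a slice all of whose fixed tokens are also fixed in $S$, it fails again. We call all other trials \emph{live}.

\begin{claim}\label{cl:live}
Consider a live trial against a slice with $k$ free fields at a vertex of $T$, and put $p=M^k/K\le1/M$. In any world, given the transcript, the trial succeeds with a fresh plaintext with probability $p(1+\zeta)$, where $|\zeta|\le1/2$ and $|\zeta|=O(\gamma_T/|T|+\xi)$. It succeeds with any other plaintext with total probability $p'\le2p\xi$.
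\end{claim}
\begin{proof}
Condition also on the true values of all tokens that have appeared. The plaintext of $a$ has affected the run only through failed trials. So it is uniform on $[K]\setminus E$, where $E$ is the union of the slices against which $a$ has failed. Here $|E|\le|\mathcal Z_v|\le K/M$.

The trial is live, so each of those slices fixes a token that the current slice $S$ does not fix. In that field, a fresh element of $S$ holds either a different fixed token or a new one. Thus no fresh element of $S$ lies in $E$. The bounds now follow from Claim~\ref{cl:size} and the fraction of fresh elements, using $(1\pm3\epsilon)^{\pm1}\in[0.7,1.43]$ for $|\zeta|\le1/2$. They are preserved when we average over the extra conditioning.
\end{proof}

\textsc{The Reference Game.} We compare every world with one process that has serial numbers but no plaintexts. In it, dictated trials have their dictated outcomes, and a live trial succeeds with probability exactly $p$. Whenever a live trial succeeds or a symbol is picked, all free fields get new serial numbers. Symbols are chosen as before. Let $q_T$ be the expected number of queries with pivot in $T$ in this game, so that $\sum_Tq_T\le Q$.

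We bound the divergence of the reference game from a world, one step at a time. Choices of symbols and dictated trials contribute nothing. The serial numbers of a picked symbol contribute at most $-\ln(1-\xi)=O(\xi)$. For a live trial, put $g=p\zeta+p'$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, its contribution is
\[ p\ln\frac1{1+\zeta}+(1-p)\ln\frac{1-p}{1-p-g}\le p(\zeta^2-\zeta)+g+2g^2=O\big(p(\zeta^2+\xi)\big). \]
A coordinate before the pivot has one trial, which contributes $O(p)=O(\xi)$.

At the pivot there may be many live trials. But in the reference game the expected sum of their values $p$ equals the expected number of them that succeed, which is at most $1$. So a pivot in a tree $T$ contributes $O(\gamma_T^2/|T|^2+\xi)$ in expectation. Summing over the queries gives
\[ \mathrm{KL}(\text{reference}\,\|\,\text{world }0)=O(nQ\xi),\qquad \mathrm{KL}(\text{reference}\,\|\,\text{world }T)=O\big(\epsilon^2q_T/|T|^2+nQ\xi\big). \]
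The transcripts of worlds $0$ and $T$ are at distance more than $1/4$, and $nQ\xi$ is an arbitrarily small constant. Pinsker's inequality and the triangle inequality therefore give $q_T=\Omega(|T|^2/\epsilon^2)$ for every tree with $|T|\ge2$. Sum over these trees and combine with Lemma~\ref{lem:linear}. \qed

\section{Testing over the Boolean Cube}\label{sec:bool}

Let $\kappa(\pi,\sigma)=\max_t|\pi[t]\setminus\sigma[t]|$.

\begin{theorem}\label{thm:bool}
Let $\Sigma=\bool$, $0<\epsilon\le1/10$ and $b=\lceil3c_0\log(n/\epsilon)\rceil$.
\begin{enumerate}
\item If $n\ge2b$, there are two orders, with the positions of every bit differing by at most $2b$, for which testing needs $\Omega(n^2/(b\epsilon)^2)$ queries.
\item For any two orders with $\kappa\ge2b$, testing needs $\Omega(\kappa^2/(b\epsilon)^2)$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $2b\le k\le n$ and $m=2\lfloor k/2b\rfloor$. The inversion graph of the zigzag pair on $m$ coordinates is the path $2,1,4,3,\dots,m,m-1$. Theorem~\ref{thm:lb} with $\Delta=2$ gives a lower bound of $\Omega(m^2/\epsilon^2)$ over the alphabet $\bool^b$.

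Write each symbol as $b$ consecutive bits, and append $k-mb$ zeros. This gives orders $\pi_0,\sigma_0$ on $k$ bits that move no bit by more than $2b$ places. An ordered query on the bits fixes some whole symbols and restricts the next symbol to a subset. So it can be answered with one ordered query on symbols, and $(\pi_0,\sigma_0)$ needs $\Omega(k^2/(b\epsilon)^2)$ queries. Taking $k=n$ proves the first part.

For the second part take $k=\kappa$, attained at $t$. Let $X=\pi[t]\setminus\sigma[t]$ and $X'=\sigma[t]\setminus\pi[t]$. Both sets have $k$ elements. The order $\pi$ lists all of $X$ before $X'$, and $\sigma$ lists all of $X'$ before $X$. Map $y\in\bool^k$ into $\bool^n$ by writing it twice. One copy goes on $X$, arranged so that $\pi$ reads it in the order $\pi_0$. The other goes on $X'$, arranged so that $\sigma$ reads it in the order $\sigma_0$. All remaining bits are zero. The map is injective, so it preserves distances.

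The constraints that a $\pi$-ordered query puts on $X$ form a $\pi_0$-ordered query. If the query constrains any bit of $X'$, it fixes all of $X$. So its constraints outside $X$ either hold automatically or visibly have probability zero. Hence one $\pi_0$-ordered query answers it. The same argument applies to $\sigma$, and a $(\pi,\sigma)$-tester gives a $(\pi_0,\sigma_0)$-tester with the same cost.
\end{proof}

Opposite orders have $\kappa=\lfloor n/2\rfloor$. For random orders and $t=\lfloor n/2\rfloor$, the size of $\pi[t]\setminus\sigma[t]$ is hypergeometric with mean about $n/4$. So $\kappa\ge n/5$ except with probability $e^{-\Omega(n)}$. Together with Theorem~\ref{thm:ub}, this proves Theorem~\ref{thm:i-bool}.

\section{Conclusion}

Over large alphabets, the cost of comparing two samplers is determined, up to logarithmic factors, by the prefixes that their orders have in common. Over $\bool^n$ we have settled almost all pairs of orders, but not every pair. By Note~\ref{note:shift}, a complete answer there must use more than the block lengths, and we leave it open.

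\begin{thebibliography}{99}\small
\bibitem{Adar} T. Adar. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.
\bibitem{AFL24} T. Adar, E. Fischer, A. Levi. Improved bounds for high-dimensional equivalence and product testing using subcube queries. RANDOM 2024. arXiv:2408.02347.
\bibitem{AFL25} T. Adar, E. Fischer, A. Levi. Optimal mass estimation in the conditional sampling model. arXiv:2503.12518.
\bibitem{BC} R. Bhattacharyya, S. Chakraborty. Property testing of joint distributions using conditional samples. ACM Trans. Comput. Theory, 2018. arXiv:1702.01454.
\bibitem{CRS} C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM J. Comput., 2015.
\bibitem{CCK} D. Chakraborty, S. Chakraborty, G. Kumar. Tight lower bound on equivalence testing in conditional sampling model. SODA 2024.
\bibitem{CFGM} S. Chakraborty, E. Fischer, Y. Goldhirsh, A. Matsliah. On the power of conditional samples in distribution testing. SIAM J. Comput., 2016.
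\bibitem{Davis} B. Davis. On the integrability of the martingale square function. Israel J. Math., 1970.
\bibitem{FJOPS} M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, A. T. Suresh. Faster algorithms for testing under conditional sampling. COLT 2015.
\bibitem{Gol} O. Goldreich. \emph{Introduction to Property Testing}. Cambridge University Press, 2017.
\bibitem{Pan08} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.
\bibitem{PTXZ} E. Price, K. Tian, Z. Xun, Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510.
\bibitem{Shoup} V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.
\bibitem{Yao} L. Yao. Decoding in order-agnostic language models: chain-rule deviation and uniform spreading. arXiv:2606.00997.
\end{thebibliography}

\end{document}
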